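\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\x}{\mathbf x}
\newcommand{\sm}{\sum_{b\ \mathrm{small}}}
\newcommand{\la}{\sum_{b\ \mathrm{large}}}

\begin{document}
\title{A nearly tight lower bound for solving exactly\\ generalized Ten Thousand games with a jackpot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the solitaire Ten Thousand game when the dice are fixed and the scores are affine functions of an integer $J$, the jackpot. The backward algorithm of Crocce and Mordecki solves it exactly in $O(J^2)$ bit operations. We reduce this to $J(\log J)^{O(1)}$ for any given state, and prove that in the worst case only logarithmic factors can still be saved. For every $N\ge3$ and every set $A$ of integers decidable in time $O(J)$, we construct a score table for $N$ fair dice, with a large but fixed number of faces, with this property: for all large $J$, it is optimal to resign a die after a certain first roll if and only if $J\in A$. For a suitable fixed table this decision is EXPTIME-complete, with $J$ in binary as the only input, and no multitape Turing machine takes it in time $O(J/\log^2J)$.
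\end{abstract}

\section{Introduction}

Players of dice games like rules that are easy to remember, and the theory often supplies them. Roters \cite{Roters} proved that the expected score of one turn of Pig is maximized by stopping at twenty points.

The game Ten Thousand is played with five dice and has one more ingredient. The player sets aside the dice that score, and may risk his points by rolling the others. He may also \emph{resign} some scoring dice, giving up their points in order to roll more dice. Crocce and Mordecki \cite{CM} solved the solitaire version. They found a critical threshold $\tau^*$ from which it is optimal to stop, and computed the remaining values exactly, going backwards from $\tau^*$ to zero. Their answer is again simple: for each position of the dice, the optimal action changes at most once as the score grows.

Their method applies to any score table, and takes a number of steps proportional to $\tau^*$. In this paper we ask whether this walk through all the scores can be avoided. We fix the dice and let the table depend on a single integer $J$, so that $\tau^*=O(J)$. We prove that, from three dice on, the walk can reproduce an arbitrary computation of length $O(J)$. For instance, there is a table for five dice in which, for large $J$, the player should resign a die after a certain first roll exactly when $J$ is prime. This yields an unconditional lower bound that is almost linear in $\tau^*$. We also give an exact algorithm whose bit complexity matches the bound up to logarithmic factors.

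The examples keep the rules of \cite{CM}, but not its die or its table. Our dice have many faces, and certain configurations of $N-1$ or $N$ dice receive a bonus. The lower bound concerns exact optimality, since the advantage of the correct action is exponentially small in $J$.

The literature on these games consists mostly of algorithms. Busche and Neller \cite{BN} solve two-player Farkle, and Crocce and Mordecki \cite{CM2} count the arithmetic operations of an exact algorithm for competitive Pig. Coin games with a similar rule for setting aside are studied by van Doorn \cite{vD} and Pfaffelhuber \cite{Pf}.

The closest lower bounds concern general Markov Control Processes. Haase and Kiefer \cite{HK} prove EXPTIME-completeness for problems on the distribution of an accumulated cost. Balaji et al.\ \cite{Bal} prove it for the optimal first action with a horizon written in binary, by iterating maps built from sums and maxima. Piribauer and Baier \cite{PB1,PB2} study partial expectations, the criterion of our game. For non-negative weights they use a saturation point that plays the role of $\tau^*$, and prove PSPACE-hardness. In all these results the process is part of the input and its transition graph is designed freely. Here the player has only $N$ numbers of dice at his disposal, the transitions are imposed by the rules, and all the probabilities are fixed before the input is given. The idea of encoding a recurrence in differences of optimal values is used, for linear recurrences, in \cite{PB2}. Other borrowed tools are credited where they appear.

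Section \ref{s:game} describes the games and section \ref{s:model} their Dynamic Programming Equation (DPE). Section \ref{s:main} contains the main result. Related games are discussed in section \ref{s:other}, and conclusions in section \ref{s:end}. The appendix constructs a scalar recurrence needed in the proof.

\section{Ten Thousand with a jackpot}\label{s:game}

\subsection{Description of one roll}
There are $N$ identical fair dice with $m$ faces, and a finite set $\I$ of non-empty multisets of faces, called \emph{configurations}. A fixed rule assigns to each roll of $n\le N$ dice either a configuration contained in it (its scoring dice) or no score. We write $f(n,i)/m^n$ for the probability of $i\in\I$, and assume that the probability $q_n$ of no score is positive for each $n$.

A configuration $i$ has $d(i)$ dice and a positive integer score $s(i)$. For $i,j\in\I$ we write $j\prec i$ when $j$ is strictly contained in $i$, and we require $s(j)<s(i)$ in this case. The game of \cite{CM} is an instance with $N=5$ and $m=6$.

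\begin{definition}
A \emph{jackpot family} is a sequence of games, indexed by the integers $J\ge J_0$, that differ only in their scores, and in which $s(i)=s_1(i)J+s_0(i)$ with fixed integers $s_1(i)\ge0$ and $s_0(i)$.
\end{definition}

\subsection{Description of the game}
The player starts with zero points and rolls $N$ dice. A roll with no score ends the game with reward zero. Suppose that a roll of $n$ dice gives $i\in\I$.
\begin{itemize}
\item[(i)] If $d(i)=n$, he adds $s(i)$ to his points and has $N$ dice again.
\item[(ii)] If $d(i)<n$, he adds $s(i)$ and has $n-d(i)$ dice. He may instead resign dice, keeping only some $j\prec i$. Then he adds $s(j)$ and has $n-d(j)$ dice.
\end{itemize}
Next he either stops, receiving his points, or rolls the available dice. He maximizes the expected reward.

\section{Mathematical model of the solitaire game}\label{s:model}

As in \cite{CM}, a state $(\tau,i,n)$ records the points, the last configuration and the number of available dice. Let $V_n(\tau)$ be the value with $\tau$ points and $n$ dice once the player has decided what to keep, and let $W_n(\tau)$ be the value of rolling. The DPE is $V_n(\tau)=\tau\vee W_n(\tau)$, where
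\begin{equation}\label{dpe}
W_n(\tau)=\sum_{d(i)=n}\frac{f(n,i)}{m^n}V_N(\tau+s(i))
+\sum_{d(i)<n}\frac{f(n,i)}{m^n}\max_{j\preceq i}V_{n-d(j)}(\tau+s(j)).
\end{equation}
Since rewards are non-negative, $V$ is the limit of the iterations of the DPE started at zero \cite{Bl}. In particular each $V_n$ is non-decreasing. Let $\mu_n$ be the expected score of one roll of $n$ dice. The \emph{critical threshold} is $\tau^*=\max_n\mu_n/q_n$. The following is the threshold lemma of \cite{CM}, for general tables.

\begin{lemma}\label{l:thr}
We have $W_n(\tau)\le(1-q_n)(\tau\vee\tau^*)+\mu_n$ and $\tau\le V_n(\tau)\le\tau\vee\tau^*$.
\end{lemma}
\begin{proof}
If an iterate is at most $\tau\vee\tau^*$, the right side of \eqref{dpe} is at most $(1-q_n)(\tau\vee\tau^*)+\mu_n\le\tau\vee\tau^*$. The claims follow by induction and passage to the limit.
\end{proof}

In a jackpot family all values are multiples of $m^{-N\lceil\tau^*\rceil}$. The backward algorithm therefore takes $O(J)$ steps on numbers of $O(J)$ bits, and $O(J^2)$ bit operations in all.

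\section{Main result}\label{s:main}

Time is counted in bit operations, that is, in steps of a multitape Turing machine, and $J$ is given in binary. The proof of the following theorem closes the section.

\begin{thm}\label{main}
{\rm (a)} For every fixed jackpot family, the exact value and the optimal actions of a given state with $\tau\le\tau^*$ can be computed in time $J(\log J)^{O(1)}$.

{\rm (b)} Let $N\ge3$, and let $A$ be a set of positive integers such that $J\in A$ can be decided in time $O(J)$. There are a jackpot family with $N$ dice, with $\tau^*$ proportional to $J$, and a state $\x_0=(2,i,N-2)$ that the first roll reaches with positive probability, such that the following holds for all large $J$. If $J\in A$, the optimal actions at $\x_0$ are exactly those that resign one die. If $J\notin A$, the only optimal action is to roll. The number of faces depends on $N$ and $A$, but not on $J$.

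{\rm (c)} For every $N\ge3$ there is a family as in {\rm (b)} for which the problem ``given $J$, is it optimal to resign at $\x_0$?'' is EXPTIME-complete and cannot be solved in time $O(J/\log^2J)$.
\end{thm}

\subsection{A faster backward algorithm}

Fix a map $\Phi\colon\R^d\to\R^d$ each of whose coordinates is a maximum of finitely many integer linear forms. To iterate it quickly we combine the halving scheme of fast continued fraction algorithms \cite{Sch} with the rounding of Frank and Tardos \cite{FT}. We repeat the argument of \cite{FT} to obtain its cost in fixed dimension. We use the theorem of Eisenbrand and Rote \cite{ER}: a shortest non-zero vector of an integer lattice of fixed dimension, given by a basis of $s$ bits, can be found in time $s(\log s)^{O(1)}$.

\begin{lemma}\label{l:round}
Given $y\in\Z^d$ and an integer $K\ge2$, with $s$ bits in total, one can compute in time $s(\log s)^{O(1)}$ a vector $\bar y=\mathrm{Round}(y,K)\in\Z^d$ with $O(\log K)$ bits, such that $a\cdot y$ and $a\cdot\bar y$ have the same sign for all $a\in\Z^d$ with $\|a\|_1\le K$.
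\end{lemma}
\begin{proof}
If $y=0$, return $0$. Otherwise put $Y=\|y\|_\infty$ and $Z=2(d+1)K$, and consider the lattice of the vectors $(Z^{d+1}(ry-Yg),rY)$ with $r\in\Z$, $g\in\Z^d$. By Dirichlet's approximation theorem it has a non-zero vector whose coordinates have modulus at most $Z^dY$. A shortest vector thus gives $r$ and $g$ with $|r|\le(d+1)Z^d$, and such that $y'=ry-Yg$ has $\|y'\|_\infty\le Y/(2K)$. Then $r\ne0$, we may take $r>0$, and $g$ has $O(\log K)$ bits.

Since $r\,a\cdot y=Ya\cdot g+a\cdot y'$, the sign of $a\cdot y$ is that of $a\cdot g$ if this integer is not zero, and that of $a\cdot y'$ otherwise. So we compute $\bar y'$ recursively and return $(K\|\bar y'\|_\infty+1)g+\bar y'$. The vector $y'$ vanishes wherever $y$ equals $0$ or $\pm Y$, so there are at most $d$ rounds.
\end{proof}

Let $M(y)$ be the matrix whose rows are the first forms that attain the maxima in $\Phi(y)$. Let $\Gamma\ge2$ be a power of two bounding the $\ell^1$ norms of all the forms.

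\begin{alg}\label{alg} $\mathrm{Power}(y,n)$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $y\gets\mathrm{Round}(y,2\Gamma^n)$
\item \texttt{if} $n=1$ \texttt{then return} $M(y)$
\item $P\gets\mathrm{Power}(y,\lfloor n/2\rfloor)$
\item \texttt{return} $\mathrm{Power}(Py,\lceil n/2\rceil)\,P$
\end{enumerate}
\end{alg}

\begin{lemma}\label{l:power}
If $y\in\Z^d$ has $O(n)$ bits, Algorithm \ref{alg} returns $M(\Phi^{n-1}y)\cdots M(y)$, and hence gives $\Phi^ny$, in time $n(\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
Once the first $k<n$ matrices are known, the next one is determined by the signs at $y$ of integer forms of norm at most $2\Gamma^{k+1}$. So line 1 does not change the product, and correctness follows by induction. After line 1 all numbers have $O(n)$ bits, with a constant that depends only on $\Phi$. The cost therefore satisfies $T(n)\le T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)+n(\log n)^{O(1)}$.
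\end{proof}

\subsection{Games with bonuses}

For (b) we start from a game in which rolling and resigning are almost tied. Small bonuses will make the advantage of resigning obey a prescribed non-linear recurrence. Large bonuses will cancel its affine part and supply its input.

Fix $N\ge3$. A rational fraction $p<1/2$ of the faces are scoring faces, and $q=1-p$. The configuration of a roll is the multiset of its scoring faces, and
\[
s(i)=d(i)+Nb(i),\qquad b(i)=0\ \text{ if }d(i)\le N-2 .
\]
The non-zero \emph{bonuses} $b$ are affine functions of $J$ with integer coefficients, positive for large $J$. Let $\xi_b$ be the probability that a roll of $N-1$ dice has bonus $b$. Let $\theta_b$ be the probability that a roll of $N$ dice has $N$ scoring dice and bonus $b$. Put $\xi=\sum_{b\ne0}\xi_b$ and $\theta=\sum_{b\neq0}\theta_b$. Sums over $b$ always exclude $b=0$.

\begin{lemma}\label{l:real}
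Any finitely many rationals with $\theta_b\ge N\xi_b\ge0$ and $\theta<p^N$ are the probabilities of a jackpot family of this form.
\end{lemma}
\begin{proof}
Order the bonuses by their values for large $J$. Call a configuration simple if its faces are distinct. Take $m$ such that $pm$, $\theta_bm^N/N!$ and $\frac12\xi_bm^{N-1}/(N-1)!$ are integers, and so large that the simple configurations of $N-1$ and $N$ dice have probabilities above $\xi$ and $\theta$ respectively. Give bonus $b$ to $\xi_bm^{N-1}/(N-1)!$ simple configurations of $N-1$ dice.

Give each configuration of $N$ dice the largest bonus of those it contains. In this way $b$ receives a probability of at most $Np\xi_b\le\theta_b$. This probability is a multiple of $N!/m^N$. Indeed, the simple configurations have probability $N!/m^N$. The others involved have half of it, and there are exactly $N-1$ of them for each of an even number of configurations of $N-1$ dice. Complete each $\theta_b$ with unused simple configurations. For large $J$ the score is strictly increasing for $\prec$.
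\end{proof}

Define $c_1=p$ and
\[
c_n=p^n+\sum_{k=1}^{n-1}\binom nkp^kq^{n-k}\max_{n-k\le j<n}c_j .
\]
This is the largest probability of setting aside all of $n$ dice, the value of the coin game of \cite{Pf}. By induction, $p^n\le c_n\le p^n+(1-p^n-q^n)p<p$ for $n\ge2$. Put $\Delta=c_{N-2}-c_{N-1}$ and $\pi_k=\binom Nkp^kq^{N-k}$. For $2\le k\le N-1$ put
\[
\bar c_k=\max_{N-k\le j\le N-2}c_j,\qquad \pi_k'=\pi_k-Nq\xi\,\mathbf 1_{\{k=N-1\}} .
\]
Thus $\pi'_k$ is the probability that $k$ of $N$ dice score, with no bonus. Finally, let
\[
\mathcal K=\{k\colon\bar c_k=c_{N-2}\},\qquad B=\sum_{k\in\mathcal K}\pi'_k,\qquad
a=p^N+\pi_1c_{N-2}+\sum_{k=2}^{N-1}\pi_k\bar c_k .
\]
We have $p^N\le a<p$, $\bar c_{N-1}=p$ and $2\in\mathcal K$. Moreover, $N-1\in\mathcal K$ only if $N=3$.

Since $\mu_n$ increases with $n$, the threshold is $\tau^*=\mu_N/q^N$. The functions of interest are
\[
U(t)=V_N(Nt),\qquad v(t)=V_{N-1}(Nt+1)-V_{N-2}(Nt+2),\qquad t=0,1,\dots
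\]
The second is the advantage of resigning one of two scoring dice that have no bonus.

\begin{lemma}\label{l:zones}
Let $\nu=(pq)^N/2$. Suppose that $\tau^*=NT$, where $T=\Theta J$ with $\Theta$ a positive integer. Suppose that each bonus is either \emph{small}, a constant in $\{1,\dots,b_0\}$, or \emph{large}, at least $(1-\nu)T$. Then the following holds for large $J$.

{\rm (i)} For $t\ge(1-\nu)T$ we have $U(t)=Nt+\varphi_{T-t}$, where $\varphi_j=0$ for $j\le0$ and
\[
\varphi(z)=\sum_j\varphi_jz^j=\frac{Nq^Nz}{(1-z)^2E(z)},\qquad E(z)=1-(p^N-\theta)z-\sm\theta_bz^{b+1}.
\]
Also $0\le\varphi_j-\varphi_{j-1}\le N$ for all $j$.

{\rm (ii)} For $0\le t\le\nu T$ we have $W_{N-2}(Nt+2)>Nt+2$. Writing $U_b=U(t+1+b)$ and $r=c_{N-2}U_0+v(t)$,
\begin{align}
v(t)={}&-(\Delta+\xi)U_0+\sum_b\xi_bU_b,\label{e:v}\\
U(t)={}&(p^N-\theta)U_0+\sum_b\theta_bU_b+\pi_1r+\sum_{k=2}^{N-1}\pi'_k\,(\bar c_kU_0\vee r)\notag\\
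&+Nq\sm\xi_b\,(pU_b\vee r)+Nq\la\xi_b\,(N(t+1+b)-1).\label{e:U}
\end{align}
\end{lemma}
\begin{proof}
(i) For $n<N$ and $\tau\le\tau^*$, Lemma \ref{l:thr} gives
\[
W_n(\tau)\le(1-q^{N-1}+q^N)\tau^*\le(1-\nu)\tau^* .
\]
So $V_n(\tau)=\tau$ whenever $n<N$ and $\tau\ge(1-\nu)\tau^*$. For $(1-\nu)T\le t\le T$, a large bonus takes the score above $\tau^*$. With $e(t)=U(t)-Nt$, equation \eqref{dpe} becomes
\[
W_N(Nt)-Nt=Nq^N(T-t)+(p^N-\theta)e(t+1)+\sm\theta_be(t+1+b).
\]
The right side is non-negative, so it equals $e(t)$. This is the recurrence for $\varphi$. The last claim holds because $1/E$ has non-negative coefficients and $E(1)\ge1-p^N\ge q^N$.

(ii) We always have $U(t)\ge W_N(Nt)\ge\mu_N=q^NNT$. Hence $c_nU(t')\ge Nt'$ for $1\le t'\le2\nu T$ and $n<N$. By induction on $n$,
\[
V_n(Nt'-n)=W_n(Nt'-n)=c_nU(t')\qquad(n\le N-2).
\]
With $N-1$ dice we must add the bonuses, and we get
\[
V_{N-1}(Nt+1)=c_{N-1}U_0+\sum_b\xi_b(U_b-U_0).
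\]
This proves \eqref{e:v}, and shows that $r=V_{N-1}(Nt+1)$.

Next, $U(t)=W_N(Nt)$ because $\mu_N\ge Nt$. The first line of \eqref{e:U} lists the rolls in which all dice score or there is no bonus. With probability $Nq\xi_b$, exactly $N-1$ dice score, with bonus $b$. If $b$ is small, keeping them gives $pU_b$, while resigning gives $r$ or some $c_nU_0\le pU_b$. If $b$ is large, the new score $\tau=N(t+1+b)-1$ satisfies $V_n(\tau)=\tau$ for all $n<N$. By monotonicity of $V_n$, resigning cannot give more.
\end{proof}

Let $\xi^*$ and $\theta^*$ be the sums of $\xi_b$ and $\theta_b$ over the large bonuses. Introduce
\begin{equation}\label{e:CD}
\begin{aligned}
C(z)&=(\Delta+\xi)z-\sm\xi_bz^{b+1},\\
D(z)&=1-(a-\theta-Npq\xi)z-\sm(\theta_b+Npq\xi_b)z^{b+1},
\end{aligned}
\end{equation}
acting on functions of $t$ by $(zU)(t)=U(t+1)$. The coefficients of $1-D$ are non-negative. Suppose that
\begin{equation}\label{e:side}
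\bar c_kU_0\ge r\quad(k\notin\mathcal K),\qquad pU_b\ge r\quad(b\text{ small}).
\end{equation}
Then \eqref{e:v} and \eqref{e:U} read
\begin{equation}\label{e:sys}
\begin{aligned}
v&=-CU+\la\xi_bU_b,\\
DU&=\pi_1v+Bv^++\la\bigl(\theta_bU_b+Nq\xi_b(N(t+1+b)-1)\bigr).
\end{aligned}
\end{equation}
Eliminating $U$ gives $(D+\pi_1C)v=-BCv^+$, plus terms that come from the large bonuses.

\subsection{Choice of the small bonuses}

For a power series $y$, let $y^+$ be the series with coefficients $y_j\vee0$. The next proposition gives the recurrence that the game will imitate. It is proved in the appendix.

\begin{prop}\label{p:rec}
Let $A$ be as in Theorem \ref{main}{\rm(b)} and let $\eta_0\in(0,1/100]$ be rational. There are integers $L,\Lambda\ge2$ and rational polynomials $Q,H_0,H_1$ such that, for every rational $\eta\in[\eta_0,12\eta_0]$, the following holds with $H=H_0+\eta H_1$.

{\rm (i)} $Q(0)=1$, $H(0)=0$, $H'(0)=\eta/2$, and $0<H(w)<\eta Q(w)$ for $w>0$. The polynomials $Q$ and $H$ are coprime, and $\deg H=\deg Q-1$.

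{\rm (ii)} For every integer $g\ge1$ there are rational polynomials $F_0,F_1$ divisible by $w^2$, and integers $n_1\ge2L$ and $n_0\ge0$, with this property. For every $J\ge1$ some power series $y$ satisfies
\begin{equation}\label{e:rec}
Qy=-Hy^++F_0+2^{gJ}w^{LJ}F_1 ,
\end{equation}
and its coefficient $y_{n_1J+n_0}$ is at least $1$ if $J\in A$, and at most $-1$ if $J\notin A$. Uniformly in $j$ and $J$,
\[
y_j=O\bigl(\Lambda^j+2^{gJ}\Lambda^{j-LJ}\mathbf 1_{\{j\ge LJ\}}\bigr).
\]
For $j\ge4$ we have $y_j\ge1$ if $4$ divides $j$, and $y_j\le-1$ if $j$ is odd.
\end{prop}

The coefficients of $Q$ and $H$ need not have the signs required by \eqref{e:CD}. We repair this by multiplying both by a common factor, which cancels in the recurrence.

As a function of $p$, $\Delta$ is continuous. It is positive for small $p$, because $c_n$ is of order $p^n$. It vanishes at $p=1/2$, where all $c_n$ equal $1/2$. Let $p^*\le1/2$ be its first positive zero. For $p^*/2<p<p^*$ we have $\pi_2\ge\pi_*:=(p^*/2)^22^{-N}$. Fix an integer $\kappa_0\ge4N/\pi_*$, put $\eta_0=1/(12\kappa_0)$, and apply Proposition \ref{p:rec}.

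By P\'olya's theorem \cite{Po}, if a polynomial is positive on $[0,\infty)$, its product with $(1+w)^k$ has positive coefficients, up to its degree, for all large $k$. So there is $S(w)=(1+w)^k$ such that
\begin{equation}\label{e:polya}
SH/w\ \text{ and }\ S\,(Q-\kappa H)\ \text{ have positive coefficients}
\end{equation}
when $(\eta,\kappa)$ is a corner of $[\eta_0,12\eta_0]\times[0,\kappa_0]$. These coefficients are affine in each parameter, so on the whole rectangle they lie between two positive constants.

\begin{lemma}\label{l:small}
One can choose rationals $p$, $\eta\in[\eta_0,12\eta_0]$ and $\alpha>0$, a power $\delta$ of $1/2$ with $\delta\Lambda\le1/2$, rational probabilities $\theta_b\ge N\xi_b\ge0$ for the small bonuses, rational totals $\theta^*>N\xi^*>0$, and a non-zero rational polynomial $R$, such that
\begin{gather}
BC(z)=R(z)H(\delta z),\qquad D(z)+\pi_1C(z)=R(z)Q(\delta z),\label{e:fact}\\
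\alpha C(1)=\xi^*,\qquad \alpha D(1)=\theta^*+Nq\xi^*.\label{e:slope}
\end{gather}
In addition $\theta<p^N$, $B\ge\pi_*/2$ and $0<\alpha D(1)\le q^N/3$.
\end{lemma}
\begin{proof}
Let $p<p^*$ be rational and close to $p^*$, so that $\Delta>0$ is small. The constants in $O(\cdot)$ below are uniform in $p$ and $\eta$. Put $B_0=\sum_{k\in\mathcal K}\pi_k\ge\pi_*$, and choose a power $\delta$ of $1/2$ with $\eta_0\le B_0\Delta/\delta\le2\eta_0$. For $\gamma\in[\Delta,3\Delta]$, the intended value of $\Delta+\xi$, set
\[
B=B_0-3q(\gamma-\Delta)\mathbf 1_{\{N=3\}}\in[B_0/2,B_0],\qquad \eta=2B\gamma/\delta\in[\eta_0,12\eta_0].
\]
Then $H(\delta)=B\gamma(1+O(\delta))$. The continuous function
\[
\Psi(\gamma)=1-a-\Delta\Bigl(\frac{BQ(\delta)}{H(\delta)}-\pi_1\Bigr)=1-a-\frac\Delta\gamma+O(\delta)
\]
is negative at $\Delta$ and positive at $3\Delta$. Choose a rational $\gamma$ for which $\xi^*:=\Psi(\gamma)/(Nq^2)$ lies in $(0,\delta\Delta)$.

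Put $R(z)=(1-\lambda z)S(\delta z)$ and define $C$ and $D$ by \eqref{e:fact}, where the rational number $\lambda$ is fixed by $C(1)=\Delta+\xi^*$. Since $C(1)=(1-\lambda)\gamma(1+O(\delta))$ and $\Delta/\gamma=1-a+O(\delta)$, we get $\lambda=a+O(\delta)$. So $\lambda$ is bounded away from $0$, and $D(1)=1-a+O(\delta)$.

Define the small $\xi_b$ and $\theta_b$ by matching the terms of degree at least two in \eqref{e:CD}. Then $B\xi_b$ and $\theta_b-N\xi_b$ have the form $\delta^b(\lambda G_b-\delta G_{b+1})$. Here $G_b$ are the coefficients of $SH$ and of $S(Q-\kappa H)$ respectively, with $\kappa=(\pi_1+Npq+N)/B\le\kappa_0$. By \eqref{e:polya} these numbers are non-negative for small $\delta$, and their sum is $O(\delta)$.

Put $\theta^*=D(1)-1+a-Npq\xi^*$. Now both identities in \eqref{e:CD} hold at $z=1$, so their linear terms match too. The linear coefficient of $C$ is $\delta\eta/(2B)=\gamma$. Hence $\gamma=\Delta+\xi$, and $B$ is indeed $\sum_{k\in\mathcal K}\pi'_k$.

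Finally let $\alpha=\xi^*/C(1)\in(0,\delta)$. By the definition of $\Psi$,
\[
(1-\alpha)D(1)=\Delta D(1)/C(1)=1-a-Nq^2\xi^*,
\]
which gives \eqref{e:slope}. As $C(1)=O(\delta)$, we have $\theta^*-N\xi^*=\alpha(D(1)-N(1+q)C(1))>0$. Both $\theta$ and $\alpha D(1)$ are $O(\delta)$, so the remaining claims hold for $p$ close enough to $p^*$.
\end{proof}

\subsection{Choice of the large bonuses}\label{ss:large}

Fix the data of Lemma \ref{l:small}. They determine $\nu$, $b_0$, $E$ and $\varphi$. Apply Proposition \ref{p:rec}(ii) with $2^g=\delta^{-L}$, and put $t_0=n_1J+n_0$. Let $T=\Theta J$, where the integer $\Theta$ satisfies
\begin{equation}\label{e:Theta}
\nu\Theta>2n_1,\qquad (1-q^N)^{\nu\Theta/(2b_0+2)}<\delta^{n_1}.
\end{equation}
We distribute the totals $\xi^*$ and $\theta^*$ among two kinds of bonuses.

\medskip\noindent\emph{Bonuses that land near the threshold.}
For $l=0,1$ there are rational polynomials $X_l,Y_l$ such that $X_l$ and $Z_l=Y_l-NX_l$ have non-negative coefficients, and
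\begin{equation}\label{e:bez}
(DX_l-CY_l)\,\varphi=R(z)F_l(\delta z).
\end{equation}
To see this, let $\kappa=(\pi_1+N)/B\le\kappa_0$, $\hat Q(z)=(Q-\kappa H)(\delta z)$ and $\hat H(z)=H(\delta z)/B$. By \eqref{e:fact}, the equation is
\[
\hat QX_l-\hat HZ_l=\frac{F_l(\delta z)(1-z)^2E(z)}{Nq^Nz}.
\]
The right side is a polynomial that vanishes at $0$. By coprimality there is a solution, and it has $X_l(0)=0$. Add to $(X_l,Z_l)$ a large multiple of $(1+z+\dots+z^n)S(\delta z)\,(\hat H,\hat Q)$, with $n$ large. By \eqref{e:polya} all coefficients become non-negative.

Put $X=X_0+z^{LJ}X_1$ and $Y=Y_0+z^{LJ}Y_1$. For $\varepsilon>0$ define the power series
\begin{equation}\label{e:ideal}
\tilde v(z)=\varepsilon y(\delta z),\qquad u=(\pi_1\tilde v+B\tilde v^++\varepsilon Y\varphi)/D,
\end{equation}
with coefficients of negative index taken to be zero. They satisfy
\begin{equation}\label{e:ideal2}
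\tilde v=-Cu+\varepsilon X\varphi .
\end{equation}
Indeed, by \eqref{e:fact} and \eqref{e:bez}, this identity multiplied by $D$ is \eqref{e:rec} at $w=\delta z$ multiplied by $\varepsilon R$.

The series $1/D$ has non-negative summable coefficients. The bounds on $y_j$ and on the increments of $\varphi$ then show that $|\tilde v_j|$, $|u_j-u_{j-1}|$ and $-u_j$ are at most a constant times $\varepsilon$, uniformly in $j$ and $J$. Fix a rational $\varepsilon$ so small that
\begin{equation}\label{e:eps}
|\tilde v_j|,\quad |u_j-u_{j-1}|,\quad -u_j\ \le\ pN\alpha/2,
\end{equation}
and also $\varepsilon X(1)<\xi^*$ and $\varepsilon(Y(1)-NX(1))<\theta^*-N\xi^*$.

To the bonus $b=T-t_0-1+lLJ+k$ assign as $\xi_b$ and $\theta_b$ the coefficients of $z^k$ in $\varepsilon X_l$ and $\varepsilon Y_l$. For large $J$ these bonuses lie in $[(1-\nu)T,T]$.

\medskip\noindent\emph{Bonuses that land above the threshold.}
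We want the sums $m_\xi=\la b\xi_b$ and $m_\theta=\la b\theta_b$ to satisfy, for some $\beta$,
\begin{equation}\label{e:mom}
\begin{aligned}
q^NT&=p+\sm b(\theta_b+Nq\xi_b)+m_\theta+Nqm_\xi,\\
C(1)\beta+\alpha C'(1)&=\xi^*+m_\xi,\\
D(1)\beta+\alpha D'(1)&=\theta^*+(N-1)q\xi^*+m_\theta+Nqm_\xi .
\end{aligned}
\end{equation}
The first equation says that $\tau^*=NT$. Let $\Omega=q^N/(\alpha D(1))\ge3$. By \eqref{e:slope} the solution of \eqref{e:mom} is, up to additive rational constants,
\[
\beta=\alpha\Omega T,\qquad m_\xi=\xi^*\Omega T,\qquad m_\theta=\theta^*\Omega T .
\]
Consider either of the two measures $(\xi_b)$ and $(\theta_b-N\xi_b)$ on the large bonuses. Its unassigned mass is positive, and must have a prescribed mean. This mean is an affine function of $J$ with rational coefficients and slope at least $(\Omega-1)\Theta\ge2\Theta$. Rounding each coefficient up and down, we write it as a rational convex combination of at most four affine functions with integer coefficients and slope at least $2\Theta$. We distribute the mass among these bonuses accordingly. They exceed $T$ for large $J$.

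All the probabilities are now rational and independent of $J$. Lemma \ref{l:real} provides a jackpot family, and Lemma \ref{l:zones} applies to it.

\begin{lemma}\label{l:approx}
In this family, $v(t)=\varepsilon\delta^{t_0-t}\,(y_{t_0-t}+o(1))$ as $J\to\infty$, uniformly for $0\le t\le t_0$.
\end{lemma}
\begin{proof}
Let $0\le t\le\nu T$ and $j=t_0-t$. For large $b$, Lemma \ref{l:zones}(i) gives $U_b=N(t+1+b)+\varphi_{T-t-1-b}$. We regard these numbers as constants in \eqref{e:v} and \eqref{e:U}. The choice of the bonuses gives
\[
\la\xi_b\varphi_{T-t-1-b}=\varepsilon(X\varphi)_j,\qquad
\la\theta_b\varphi_{T-t-1-b}=\varepsilon(Y\varphi)_j .
\]
If these two terms are omitted from \eqref{e:sys}, the pair $U=N(\alpha t+\beta)$, $v=0$ solves that system, by \eqref{e:slope} and \eqref{e:mom}. By \eqref{e:ideal} and \eqref{e:ideal2}, the full system is therefore solved by
\[
\tilde U(t)=N(\alpha t+\beta)+u_{t_0-t}\qquad\text{and}\qquad \tilde v_{t_0-t}.
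\]
By \eqref{e:eps}, $\tilde U$ tends to infinity with $J$, uniformly in $t\ge0$, and its increments are at least $N\alpha/2$. Since $|\tilde v_j|\le pN\alpha/2$ and $c_{N-2}\le p$, this pair satisfies \eqref{e:side} for large $J$. So it satisfies \eqref{e:v} and \eqref{e:U}, as the true values do.

Now $r=(c_{N-1}-\xi)U_0+\sum_b\xi_bU_b$ has non-negative coefficients with sum at most one. Hence the right side of \eqref{e:U} is $(1-q^N)$-Lipschitz in $(U_0,\dots,U_{b_0})$ for the maximum norm. The error $e=|U-\tilde U|$ thus satisfies
\[
e(t)\le(1-q^N)\max_{1\le k\le b_0+1}e(t+k)\qquad(0\le t\le\nu T),
\]
and $e(t)=O(J)$ for $\nu T<t\le\nu T+b_0+1$. For $t\le\nu T/2$ we can iterate the inequality at least $\nu T/(2b_0+2)$ times. By \eqref{e:Theta}, this gives $e(t)=o(\delta^{t_0})$ for $t\le t_0+b_0+1$. Equation \eqref{e:v} then gives $v(t)-\tilde v_{t_0-t}=o(\delta^{t_0})$.
\end{proof}

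\begin{proof}[Proof of Theorem \ref{main}]
(a) Replacing $J$ by $J-J_0$ and ignoring one game, we may assume that $J\ge1$ and all $s_0(i)\ge1$. Fix an integer $k_0$ with $\tau^*\le k_0J$. Let $y(\sigma)$ be the vector, of fixed dimension, with entries $1$, $J$, $\sigma$ and
\[
V_n(kJ+\sigma+h),\qquad 1\le n\le N,\quad 0\le k<k_0,\quad 0\le h<\max_is_0(i).
\]
For $k\ge k_0$ and $\sigma\ge0$ this value would be $kJ+\sigma+h$, a linear form in $y(\sigma)$. A non-negative combination of maxima of linear forms is a maximum of linear forms. So the DPE gives $m^Ny(\sigma-1)=\Phi(y(\sigma))$ for $\sigma\ge1$, with a fixed map $\Phi$ as in Lemma \ref{l:power}.

The vector $y(k_0J+1)$ is known and has integer entries, and $\Phi$ is positively homogeneous. Lemma \ref{l:power} therefore gives $y(\tau+1)$, and hence all $W_n(\tau)$, in time $J(\log J)^{O(1)}$. A bounded number of such values determines the value of every action at a state.

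(b) Take the family of subsection \ref{ss:large}, and let $i$ consist of two equal scoring faces. It has no bonus, by the construction in Lemma \ref{l:real}. At $\x_0$, stopping gives $2$, rolling gives $W_{N-2}(2)=V_{N-2}(2)>2$, and resigning one die gives $V_{N-1}(1)$. The decision is thus given by the sign of $v(0)$. By Lemma \ref{l:approx}, for large $J$ this is the sign of $y_{t_0}$, which is positive if $J\in A$ and negative otherwise.

(c) By the time hierarchy theorem \cite{HS}, some binary language is decidable in time $O(2^n)$ and not in time $O(2^n/n^2)$, where $n$ is the length of the input. By padding, some EXPTIME-complete language is decidable in time $O(2^n)$. Join the two languages, using the first bit to distinguish them. Let $A$ consist of the integers whose binary expansion is $1$ followed by a word of the joined language. Part (b) applies to $A$, and finitely many exceptional values of $J$ affect neither lower bound. Membership in EXPTIME follows from (a).
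\end{proof}

\begin{remark}
In the families of part (b), Lemma \ref{l:approx} and the last claim of Proposition \ref{p:rec} show that the optimal action at the reachable states $(Nt+2,i,N-2)$ alternates between rolling and resigning at least $c\tau^*$ times, for some $c>0$. Also, for odd $j=t_0-t$ between $4$ and $LJ$, the number $v(t)$ is negative and $O(2^{-j})$. It is then a difference of the values of two states, so one of them has a denominator with at least $j/2-O(1)$ bits. Writing the whole table of values as fractions, as the algorithm of \cite{CM} does in exact arithmetic, therefore needs time of order $J^2$.
\end{remark}

\section{Other related games}\label{s:other}

\subsection{Games without the option to resign}
With one or two dice no roll allows the player to resign. The same is true in the solitaire Pig game and in the stop or roll game of \cite{CM}. In any jackpot family $W_n(\tau)$ is non-decreasing in $J$, because all the scores are. So, when the only actions are to stop and to roll, the set of optimal actions for fixed $\tau$ and $n$ is eventually constant in $J$. Theorem \ref{main}(b) therefore needs both the third die and the option to resign.

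\subsection{Finite horizon problems}
Fix a finite Markov Control Process with rational data. After adding a constant coordinate and clearing denominators, its Bellman operator is a map $\Phi$ as in Lemma \ref{l:power}. Its exact values for horizon $n$ can thus be computed in time $n(\log n)^{O(1)}$.

\section{Conclusions}\label{s:end}

For jackpot families, the finite exact algorithm of \cite{CM} can be improved from quadratic to almost linear bit complexity when one state is wanted. From three dice on there are families in which no further power of $J$ can be saved, even for the first decision of the game. The simple form of the optimal strategy of Ten Thousand thus depends on its particular die and table, and does not follow from its rules. We do not know whether hard families exist with six-sided dice, or with tables that reward only single dice and three of a kind.

\section*{Appendix: Proof of Proposition \ref{p:rec}}

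Apart from the symbols in the proposition, the notation here is independent of section \ref{s:main}. Steps 1 and 2 adapt known devices: the encoding of stacks of Siegelmann and Sontag \cite{SS}, the history tape of Bennett \cite{Be}, and the second-order form of reversible dynamics \cite{TM}. Step 3 reduces the system to a scalar recurrence. Step 4 enforces $0<H<\eta Q$, the inequality that allows a dice game to realize it.

\subsection*{Step 1. A reversible piecewise linear program}
Consider a machine with finitely many control states and binary stacks, and with one register that holds a number $2^{-n}$. It can test whether the register equals $1$, and double it if not. It starts with $2^{-gJ}$ in the register and $g$ in unary on a stack. It counts the doublings needed to reach $1$, divides the count by $g$, and decides whether $J\in A$, using two stacks for each tape. Then it stays forever in an accepting or a rejecting state. One machine serves for all $g$, and for fixed $g$ it reaches its answer in $O(J)$ steps.

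We encode a configuration, at a scale $u>0$, by a non-negative vector $s$. There is a coordinate for each control state, equal to $u$ for the current state and to $0$ for the others. So $u$ is a linear form in $s$. The register coordinate is $u$ times the register. A stack $e_1e_2\cdots$ is stored as $\sigma=u\sum_k(2e_k+1)4^{-k}$. A last coordinate $\chi\in[0,u]$, initially zero, stores the history.

Number the transitions $r=1,\dots,R$. Transition $r$ applies on a rational polyhedral cone $\mathcal C_r$. This cone specifies the control state, one of the ranges $\{0\}$, $[u/4,u/2]$, $[3u/4,u]$ for each stack, one of $[0,u/2]$, $\{u\}$ for the register, and $0\le\chi\le u$. The transition acts by an invertible rational matrix $L_r$, which
\begin{itemize}\setlength{\itemsep}{0pt}
\item permutes the control coordinates and possibly doubles the register;
\item pushes $e$ by $\sigma\mapsto(\sigma+(2e+1)u)/4$, or pops by the inverse map, as required;
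\item sets $\chi\mapsto(\chi+(2r-1)u)/(2R)$.
\end{itemize}
Add an idle transition, whose cone $\mathcal C_0$ is the ray of the unit vector $s^0$ of the register, with $L_0=I$. The cones $\mathcal C_r$ lie in the non-negative orthant and meet pairwise only at $0$. Because of $\chi$, the same holds for the cones $L_r\mathcal C_r$.

Describe $\mathcal C_r$ by inequalities of the form ``linear form $\le0$'', and let $\nu_r(s)$ be the sum of the positive parts of these forms. It vanishes on $\mathcal C_r$ and is positive on the unit vectors of the other cones. By compactness there is an integer $\Gamma$ such that $\beta_r(s)=L_rs-\Gamma\nu_r(s)(1,\dots,1)$ is non-positive on the other cones. So the successor of $s$ is $s'=\sum_r\beta_r(s)^+$. The same argument for the image cones gives $s=\sum_r\beta'_r(s')^+$. Let $\alpha$ be the list of all the linear forms used in both descriptions, together with the \emph{output}, which is the accepting coordinate minus the rejecting one.

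We use the following run. It starts at $s^0$ and makes $J$ idle steps. Then $2^{gJ}s^1$ is added, where $s^1$ encodes the initial configuration at scale $1$, but with register zero. The sum encodes the true initial configuration at scale $2^{gJ}$. For a large integer $n'\ge2$, independent of $J$, the output at step $n'J$ is $2^{gJ}$ if $J\in A$ and $-2^{gJ}$ otherwise.

\subsection*{Step 2. A second-order vector recurrence}
Split each step $s\to s'$ into six:
\[
s\to(s,\alpha s)\to(s,\beta(s))\to(s,s',\alpha s,\alpha s')\to(s',\beta'(s'))\to(s',\alpha s')\to s'.
\]
As $s,s'\ge0$, each of these vectors is a fixed linear function of the positive part of either neighbour. Store the six kinds of vector in six disjoint blocks of coordinates, with zeros in the blocks not in use. The run becomes a sequence $x_t$, with $x_t=0$ for $t<0$. The vector $2^{gJ}s^1$ is added at $t=6J$.

Let $\rho_t$ be $0$ for $t<0$, $1$ for $0\le t<6J$, and $1+2^{gJ}$ for $t\ge6J$. Add three \emph{mask} coordinates equal to $M\rho_t$, and let $k$ be the total dimension. The integer $M$, independent of $g$ and $J$, is chosen so that all other coordinates have modulus at most $M\rho_t/k$. There are fixed rational matrices $F$ and $G$ such that
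\[
x_{t+1}=Fx_t^++\iota_{t+1},\qquad x_{t-1}=G(x_t^+-\iota_t).
\]
Here $\iota_0$ and $2^{-gJ}\iota_{6J}$ do not depend on $J$, and all other $\iota_t$ vanish. We let $F$ and $G$ permute the masks cyclically. Then $W=F+G/10$ has zero diagonal, and
\begin{equation}\label{a:vec}
x_t+\tfrac1{10}x_{t-2}=Wx_{t-1}^++\iota_t-\tfrac1{10}G\iota_{t-1}.
\end{equation}

\subsection*{Step 3. A scalar recurrence}
Let $a_i=4^i$ for $1\le i\le k$, and $\ell=4^{k+1}$. A sum of at most three of the $a_i$ determines its terms, even modulo $\ell$. Let $\mathcal D$ be the set of integers congruent modulo $\ell$ to some $a_i-a_j$. Note that $1\notin\mathcal D$. Call an integer \emph{active} if it is congruent to some $a_i$.

If $n$ is not active, then $n-a_i\notin\mathcal D$ for some mask $i$. Otherwise $n\equiv a_i+a_{j(i)}-a_{l(i)}$ for the three masks, with $l(i)\notin\{i,j(i)\}$. For two masks $i\neq i'$ we get the equality of multisets $\{i,j(i),l(i')\}=\{i',j(i'),l(i)\}$. Hence $l(i)=l(i')$ and $j(i)=i'$. This cannot hold for both choices of $i'$.

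Define $Q_0(w)=1+w^{2\ell}/10$ and
\[
P(w)=hw+\sum_{i\ne j}W_{ij}w^{\ell+a_i-a_j}-\Lambda^2\sum_{\ell\le n<2\ell,\ n\notin\mathcal D}w^n,
\]
where $h$ is fixed by $P(1/\Lambda)=Q_0(1/\Lambda)$. As $\Lambda\to\infty$ we have $h=\Lambda+o(1)$. Fix an integer $\Lambda\ge2$ with $|h|+\sum|W_{ij}|\le\Lambda^2/3$.

Define a series $X$ recursively by $Q_0X=PX^++f$, with $f$ as follows. Let $n=\ell t+r$, where $0\le r<\ell$. If $r=a_i$, then $f_n$ is the $i$-th coordinate of $\iota_t-G\iota_{t-1}/10$. If $n$ is not active, $f_n=-\Lambda^2M(\rho_t-\rho_{t-2})$. We claim that
\[
X_n=(x_t)_i\quad\text{if }r=a_i,\qquad -6\Lambda^2M\rho_t\le X_n\le0\quad\text{if $n$ is not active.}
\]
We use induction on $n$, so that only active earlier positions contribute to $PX^+$. If $n$ is active, only the terms $W_{ij}$ connect it with active positions, and the recurrence is \eqref{a:vec}.

If $n$ is not active, the last sum in $P$ sees each coordinate at most once, at time $t-1$ or $t-2$, and it sees at least one mask. Together with $f_n$ it contributes between $-5$ and $-1$, in units of $\Lambda^2M\rho_t$. The rest of $P$ contributes at most $1/3$ in modulus, and $-X_{n-2\ell}/10$ contributes between $0$ and $3/5$. This proves the claim.

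We also need the positive series
\[
K(w)=12\Lambda^2M\,\frac{1+2^{gJ}w^{6\ell J}}{1-\Lambda w}.
\]
Its coefficients are non-decreasing, and $K_n\ge2|X_n|$. By the choice of $h$, the polynomial $1-\Lambda w$ divides $Q_0-P$. So both $Q_0X-PX^+$ and $Q_0K-PK^+$ have the form $f^0+2^{gJ}w^{6\ell J}f^1$, with rational polynomials $f^0,f^1$ independent of $J$.

\subsection*{Step 4. The inequality $0<H<\eta Q$}
Let $c\ge8$ be a multiple of $4$, and $L=6\ell c$. Interleave $X$ with copies of $K$:
\[
Y(w)=w^4\bigl[(1+w^4+\dots+w^{c-4})K(w^c)+w^2X(w^c)\bigr].
\]
The copies occupy distinct even residues modulo $c$. Therefore
\begin{equation}\label{a:Y}
Q_0(w^c)Y=P(w^c)Y^++w^4(\tilde f^0+2^{gJ}w^{LJ}\tilde f^1),
\end{equation}
with polynomials $\tilde f^0,\tilde f^1$ independent of $J$. Put $\omega(w)=1-(w+w^{-1})/2$ and
\[
y=\omega Y-\frac{\eta w}{2+w^2}\,Y^+ .
\]
At even positions $y$ agrees with $Y$, and $y_1=0$. An odd position $j\ge3$ has a neighbour divisible by $4$, where $Y$ takes some value $K_n$. At the other neighbour $|Y|\le K_n/2$, and at all earlier positions $Y\le K_n$. The coefficients of $w/(2+w^2)$ have absolute sum $1$, and $\eta\le1/8$. Hence
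\[
-K_n\le y_j\le-\tfrac12K_n+\tfrac14K_n+\tfrac18K_n\le-1 .
\]
In particular $y^+=Y^+$. Now \eqref{a:Y} gives \eqref{e:rec}, with $F_l=(1+w^2/2)\,\omega\,w^4\tilde f^l$ and
\[
Q=(1+\tfrac12w^2)\,Q_0(w^c),\qquad H=\tfrac\eta2\,w\,Q_0(w^c)-(1+\tfrac12w^2)\,\omega(w)P(w^c).
\]
The growth bound and the signs in (ii) follow from the estimates above and the formula for $K$. If the output is coordinate $i$ of the second block, its value at step $n'J$ is at position $6+c(\ell(6n'J+1)+a_i)$. This proves (ii), with $n_1=Ln'$.

It remains to prove (i). The second term of $H$ is a non-zero polynomial of degree less than $2\ell c$, divisible by $w^{c-1}$. This gives the values at $0$ and the degrees. By Eisenstein's criterion, the two factors of $Q$ are irreducible over the rationals. Each of them divides exactly one of the two terms of $H$, so $Q$ and $H$ are coprime. Finally,
\[
\frac{H(w)}{Q(w)}=\frac w{2+w^2}\Bigl[\eta+\frac{(1-w)^2(2+w^2)}{2w^2}\,\frac{P(w^c)}{Q_0(w^c)}\Bigr].
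\]
For $w>0$ let $\zeta=\min(w,1/w)$. Since $P(0)=0$ and $\deg P<2\ell$, the second term in the brackets is $O(\zeta^{c-2}(1-\zeta)^2)=O(c^{-2})$, uniformly in $w$. Choose $c$ so large that its modulus is at most $\eta_0/2$. As $w/(2+w^2)<1/2$, we obtain $0<H<\eta Q$ on $(0,\infty)$. None of $L,\Lambda,Q,H_0,H_1$ depends on $g$, $\eta$ or $J$. \qed

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{Bal} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez and M. Shirmohammadi, On the complexity of value iteration, \emph{ICALP 2019}; arXiv:1807.04920.
\bibitem{Be} C. H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.} 17 (1973), 525--532.
\bibitem{Bl} D. Blackwell, Positive dynamic programming, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol. 1 (1967), 415--418.
\bibitem{BN} M. Busche and T. Neller, Optimal play of the Farkle dice game, \emph{Advances in Computer Games 2017}.
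\bibitem{CM} F. Crocce and E. Mordecki, A finite exact algorithm to solve a dice game, \emph{J. Appl. Probab.} 53 (2016), 91--105; arXiv:1405.7488.
\bibitem{CM2} F. Crocce and E. Mordecki, A non-iterative algorithm for generalized Pig games, arXiv:1808.06707.
\bibitem{vD} W. van Doorn, On maximizing the number of heads when you need to set aside at least one coin every round, arXiv:2406.14700.
\bibitem{ER} F. Eisenbrand and G. Rote, Fast reduction of ternary quadratic forms, \emph{Cryptography and Lattices}, LNCS 2146 (2001), 32--44.
\bibitem{FT} A. Frank and \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, \emph{Combinatorica} 7 (1987), 49--65.
\bibitem{HK} C. Haase and S. Kiefer, The odds of staying on budget, \emph{ICALP 2015}; arXiv:1409.8228.
\bibitem{HS} F. C. Hennie and R. E. Stearns, Two-tape simulation of multitape Turing machines, \emph{J. ACM} 13 (1966), 533--546.
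\bibitem{Pf} P. Pfaffelhuber, Optimal strategies in the all-heads coin game, arXiv:2604.22991.
\bibitem{PB1} J. Piribauer and C. Baier, Partial and conditional expectations in Markov decision processes with integer weights, \emph{FoSSaCS 2019}; arXiv:1902.04538.
\bibitem{PB2} J. Piribauer and C. Baier, On Skolem-hardness and saturation points in Markov decision processes, \emph{ICALP 2020}; arXiv:2004.11441.
\bibitem{Po} G. P\'olya, \"Uber positive Darstellung von Polynomen, \emph{Vierteljschr. Naturforsch. Ges. Z\"urich} 73 (1928), 141--145.
\bibitem{Roters} M. Roters, Optimal stopping in a dice game, \emph{J. Appl. Probab.} 35 (1998), 229--235.
\bibitem{Sch} A. Sch\"onhage, Schnelle Berechnung von Kettenbruchentwicklungen, \emph{Acta Inform.} 1 (1971), 139--144.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, \emph{J. Comput. System Sci.} 50 (1995), 132--150.
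\bibitem{TM} T. Toffoli and N. Margolus, Invertible cellular automata: a review, \emph{Physica D} 45 (1990), 229--253.
\end{thebibliography}
\end{document}
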